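# Adversarial Knapsack to Within a Fraction of One Item

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies how closely a leader can approach its optimal commitment in sequential competitive resource allocation. In the adversarial knapsack game, the leader spreads a budget over $n$ items as integer weights, and the follower then packs a most valuable knapsack. For the 0-1 game, earlier algorithms may lose either the value $v_{\max}$ of a whole item or a constant fraction of the leader's payoff. We reduce the loss to $\epsilon v_{\max}$, in time $2^{\mathrm{poly}(1/\epsilon)}$ times a fixed polynomial in the input length. All numbers may be given in binary, and both budgets are respected exactly.

We also give (1) a scheme with relative error $\epsilon$ for both players' payoffs, whose running time depends on $\epsilon$ only through a factor $2^{O(\epsilon^{-1}\log^2(1/\epsilon))}$, (2) a proof that, under the Exponential Time Hypothesis, neither guarantee is attainable with a factor $2^{O(1/\epsilon^{1-\delta})}$ for any $\delta>0$, and (3) an exact algorithm with $O(n^2)$ arithmetic operations for integer weights against a fractional follower.

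## 1 Introduction

In many contests, one side deploys its resources first and the other responds after seeing the deployment. Thakoor, Kannan and Prasanna [1] model this sequential form of the Colonel Blotto game as an adversarial knapsack problem. The leader decides what each item costs, and the follower buys the best set it can afford. They prove the 0-1 game NP-hard and propose heuristics, both for that game and for integer weights against a fractional follower. This leaves open how well an efficient leader can actually play.

The standard approach replaces the follower by a greedy one. It loses up to one item, which is the size of the knapsack integrality gap. A relative approximation scheme guarantees nothing better when both players win many items of comparable value. Yet that last item is the entire difference between the all-or-nothing game and the fractional game.

Three obstacles stand in the way of a smaller error. First, coarse rounding of values causes errors that accumulate over the follower's set. Second, weights cannot be rounded freely, since one unit of weight may decide a whole item. Third, the follower's constraint is bilinear in the two players' decisions. We overcome them with a dichotomy. Either the optimal weights against a fractional follower are already nearly optimal, or the items that the follower can cheaply exchange have values close to a single arithmetic progression. In the second case, the bilevel problem reduces to programs with few integer variables.

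Our main result, Theorem 2, achieves error $\epsilon v_{\max}$ in time $2^{\mathrm{poly}(1/\epsilon)}$ times a fixed polynomial. Theorems 1 and 3 show that, under the Exponential Time Hypothesis (ETH), the best relative error attainable in polynomial time is $(\log n)^{-1+o(1)}$. Proposition 1 solves the discrete fractional game exactly.

## 2 Related work

An optimal leader strategy is a pure maximin strategy of the discrete Blotto game in which the opponent wins ties. Behnezhad et al. [2] optimize against a greedy opponent, which costs at most one battlefield. The closest earlier result is the PTAS for the leader's payoff in [3]. It separates heavy from light battlefields and also covers mixed strategies of constant support. For pure strategies, Theorem 2 strengthens its guarantee, and Theorem 1 gives a nearly optimal running time. Bichler and Ghosh [4] compute approximate Blotto equilibria using one Lagrange multiplier per payoff level, a device we also use. With real weights, the value of the 0-1 game is the AnyPrice share [5].

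Among other bilevel knapsack problems, Caprara et al. [6] prove three variants $\Sigma_2^P$-complete. For the interdiction variant, where the leader deletes items, Chen, Wu and Zhang [7] give a PTAS. Weninger [8] gives a simple $(2+\epsilon)$-approximation through the fractional follower. We take the notion of an additive approximation scheme from the work of Buchem et al. [9] on load balancing.

Our proofs use the proximity argument of Eisenbrand and Weismantel [10] and mixed-integer programming in fixed dimension [11, 12]. Lemma 6 is in the spirit of Gomory's splitting of an integer optimum into a linear optimum and a local correction [13]. The lower bound uses Behrend's construction [14], as Abboud et al. [15] do for Subset Sum.

## 3 Adversarial Knapsack

An instance $I=\langle n,v,W^{\rm l},W^{\rm f}\rangle$ has an item set $N$ of size $n$, positive integer values $v_i$, and integer budgets $B=W^{\rm l}$ and $C=W^{\rm f}$. Its binary length is $|I|$. We assume $0\le C<B$, since otherwise the follower wins everything. We identify sets with their indicator vectors and write $v(S)=\sum_{i\in S}v_i$, $V=v(N)$ and $a_+=\max\{a,0\}$.

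An *allocation* is a vector $w\in\mathbb Z_{\ge0}^n$ with $w(N)\le B$. A set $S$ is *affordable* if $w(S)\le C$. The follower's payoffs in the two formulations are
$$F(w)=\max\{v(S):w(S)\le C\},\qquad U(w)=\max\{v\cdot x:w\cdot x\le C,\ x\in[0,1]^n\}.$$
Let $\mathrm{OPT}=\min_wF(w)$. Then $\mathrm{OPT}<V$, and the leader keeps $V-\mathrm{OPT}$.

Dantzig's algorithm takes items in non-increasing order of $v_i/w_i$. The first item that does not fit is the *break item*, and the earlier items form the *greedy set* $G$. We have $v(G)\le F(w)\le U(w)\le v(G)+v_{\max}$.

## 4 Fractional Formulation

### 4.1 Discrete resources

**Proposition 1.** *An allocation minimizing $U$ can be found with $O(n^2)$ arithmetic operations.*

*Proof.* By duality, $\min_wU(w)=\min_{\lambda\ge0}g(\lambda)$, where
$$g(\lambda)=\lambda C+\min_w\sum_i(v_i-\lambda w_i)_+ .$$
The minimum is attained at the ratio of a break item, hence at a quotient $v_i/j$ with $j$ a positive integer. Any inner minimizer at an optimal $\lambda$ is an optimal allocation.

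For fixed $\lambda>0$, the first $\lfloor v_i/\lambda\rfloor$ units placed on item $i$ each save $\lambda$. The next unit saves the remainder $v_i-\lambda\lfloor v_i/\lambda\rfloor$, and later units save nothing. Taking the $B$ largest savings solves the inner problem, in $O(n)$ operations by selection.

List the quotients with multiplicity as $\lambda_1\ge\lambda_2\ge\cdots$. For $\lambda\le\lambda_B$ we have $g(\lambda)=V-\lambda(B-C)$, which is decreasing. If $B\ge n$ and $\lambda\ge\lambda_{B-n+1}$, then $\sum_i\lceil v_i/\lambda\rceil\le B$. In that range $g(\lambda)=\lambda C$, which is non-decreasing. It therefore suffices to try the $\lambda_j$ with $\max\{0,B-n\}<j\le B$.

If $B>n$, between $B-2n$ and $B-n$ quotients are at least $V/(B-n)$. We skip these and generate the next $2n$ with a heap. If $B\le n$, we skip none. ∎

## 5 0-1 Formulation

### Counter-example

The fractional optimum can lose a constant fraction of an item at every size. Take $n-1$ items of value $2$ and one of value $1$. Let $B=n(2n-1)$ and $C=n(2j+1)$, where $j\le n-2$. The value-proportional weights $w=nv$ minimize $U$ and concede $2j+1$. Equal weights concede only $2j$, because $(j+1)(2n-1)>C$.

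### Three tools

**Lemma 1.** *$F$ does not increase if we swap two weights so that the more valuable item gets the larger one. Nor does it increase if we move one unit from $i$ to $j$ when $v_i=v_j$ and $w_i\ge w_j+2$.*

*Proof.* In both cases weight moves from some $i$ to some $j$ with $v_i\le v_j$, and the new weight of $i$ is at least the old weight of $j$. A set that becomes affordable contains $i$ but not $j$. Replacing $i$ by $j$ gives a set that was already affordable and is worth at least as much. ∎

**Lemma 2** (cf. [10]). *Let $h\in\{0,\dots,D\}^n$ with $D\ge1$.*

*(a) If $|S\triangle G|>2D+|h(S)-h(G)|$, then some nonempty proper subset $X$ of $S\triangle G$ has $h(X\cap S)=h(X\cap G)$.*

*(b) Let $c\in\mathbb R^n$, and let $G$ minimize $c(\cdot)-\mu h(\cdot)$ for some real $\mu$. If sets with $h(S)=H$ exist, then one of least cost $c(S)$ has $|S\triangle G|\le2D+|H-h(G)|$.*

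*Proof.* Give the items of $S\setminus G$ the terms $h_i$, and those of $G\setminus S$ the terms $-h_i$. While both kinds remain, add a term of the first kind exactly when the current sum is at most $0$. The partial sums stay in $(-D,D]$ during this phase, and afterwards move monotonically to the total. They take at most $2D+|h(S)-h(G)|$ values, so two nonempty partial sums coincide. This proves (a). For (b), replacing $S$ by $S\triangle X$ preserves $h$ and does not increase $c$. ∎

We next consider systems whose unknowns are item weights and further *parameters*, of which $p$ are integer and the rest real. The items are partitioned into *groups*. Three kinds of constraints are allowed:

- linear constraints on the parameters;
- for each group, three integer parameters giving its total weight and lower and upper bounds on its individual weights;
- *tests* $\sum_i(\sigma(z_i-w_i))_+\le y$, where the sum is over a union of groups, $\sigma=\pm1$ is fixed, and $z_i,y$ are affine in the parameters.

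A test is *aligned* if each $z_i$ is a constant plus an integer combination of integer parameters.

**Lemma 3.** *Suppose such a system has at most $m$ aligned tests and has a solution with integer weights. In time $p^{O(p)}$ times a polynomial in its length, we can find parameters and integer weights that violate each aligned test by at most $2m$, each other test by at most $n$, and no other constraint. An aligned test is not violated at all if, on each group, its summands agree with one affine function of the weight on the permitted integers.*

*Proof.* An aligned summand is a convex function of an integer-valued linear form. Replace it by its piecewise linear interpolation, which is convex and 1-Lipschitz, and allow real weights. The result can be written as a mixed-integer linear program with $p$ integer variables. Such programs are solvable in the stated time [11, 12].

Fix the parameters of a solution, and confine each weight between its current floor and ceiling. On this box the aligned tests are linear. Move to a vertex of the polytope given by the box, the group totals and the aligned tests.

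Suppose the vertex has $f$ fractional coordinates. A group that contains one contains at least two, so $f\le m+f/2$. Round these at most $2m$ coordinates, preserving the group totals. Overall, each weight has moved by at most $1$. All three claims follow. ∎

To *guess* a quantity means to try all its possibilities. Making $s$ guesses with $k^{O(1)}\log 2n$ options each multiplies the running time by at most $(ks)^{O(s)}n$. In the next two subsections we take $\epsilon=1/k$ for an integer $k\ge100$. We prove the error bounds with $O(\epsilon)$ in place of $\epsilon$, which suffices after rescaling.

### Relative error

**Theorem 1.** *For $0<\epsilon<1/2$, an allocation with $F(w)\le\mathrm{OPT}+\epsilon\min\{\mathrm{OPT},V-\mathrm{OPT}\}$ can be found in time $2^{O(\epsilon^{-1}\log^2(1/\epsilon))}|I|^{O(1)}$.*

*Proof.* We have $\mathrm{OPT}=0$ exactly when $B\ge n(C+1)$, and this case is trivial. Otherwise, consider allocations with $w(N)=B$. Put $C_1=C$ and $C_{-1}=C-B$. For $\sigma=\pm1$ define
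$$\Phi(w)=\max\{\sigma v(S):\sigma w(S)\le C_\sigma\}.\tag{1}$$
This equals $F(w)$ for $\sigma=1$. By taking complements, it equals $F(w)-V$ for $\sigma=-1$.

Guess $\sigma$ and a power $T$ of $1+\epsilon$ such that $\min\Phi\le\sigma T\le\min\Phi+\epsilon|\min\Phi|$. Scale values so that $T=1$. Every allocation produced below satisfies $\Phi(w)\le\sigma+O(\epsilon)$, even for wrong guesses, and the correct guesses produce one. We return the allocation with the best resulting bound on $F$.

*Heavy items.* An item is *light* if $v_i\le\epsilon^2$ and *heavy* otherwise. Cap heavy values at $3$ and round them down to the form $\epsilon^2(1+\epsilon)^j$. This gives $O(k\log k)$ classes. For the rounded values, $\min\Phi\le\sigma+\epsilon$. Conversely, $\Phi(w)\le\sigma+15\epsilon$ for the rounded values implies $\Phi(w)\le\sigma+O(\epsilon)$ for the original ones.

By Lemma 1, the rounded instance has an optimum in which class $j$ has $r_j$ items with $\sigma w_i=a_j$, while its other items have $\sigma w_i=a_j+1$. A *configuration* $x$ takes $x_j\le3k^2$ items from each class $j$. Write $v(x)$ for its value. Its least signed weight is
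$$c(x)=\sum_j\big(a_jx_j+(x_j-r_j)_+\big),$$
which is linear in the $a_j$ once we guess each $\min\{r_j,3k^2\}$.

*Light items.* A *level* is a multiple $t$ of $\epsilon$ in $[-2,2]$. It is *active* if some light set has $\sigma v\ge t+\epsilon$. For an active level, let $y_t$ be the least signed weight, under the optimum, of a light set with $\sigma v>t$.

Minimize $\sigma w\cdot z$ over fractional light sets $z$ with $\sigma v\cdot z\ge t+\epsilon$. An optimal vertex has at most one fractional coordinate, and both its roundings have $\sigma v>t$. So the minimum is at least $y_t$. By duality, some $\theta\ge0$ satisfies
$$\sum_{i\text{ light}}(\sigma(\theta v_i-w_i))_+\le\theta(t+\epsilon)-y_t.$$
We may take $\theta$ to be $0$ or a breakpoint $w_i/v_i$, so $\theta=0$ or $\theta\ge k^2$. Round a positive $\theta$ to the form $k^2(1+\epsilon)^j$, downward if $\sigma=1$ and upward otherwise. The left side does not increase, so the rounded multiplier satisfies
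$$\sum_{i\text{ light}}(\sigma(\theta_tv_i-w_i))_+\le\theta_t(t+4\epsilon)-y_t.\tag{2}$$
If $\theta_t<k^2n$, we guess it. Otherwise it is a real parameter, constrained to be at least $k^2n$.

*The program.* Let $t(x)$ be the least level that is at least $\sigma+\epsilon-\sigma v(x)$. Whenever it exists and is active, require
$$c(x)+y_{t(x)}\ge C_\sigma+1.$$
The optimum satisfies this, since the left side is the signed weight of a set with $\sigma v>\sigma+\epsilon$. Add the tests (2), the budget, nonnegativity, and consistency with the guesses. The $a_j,r_j$ are integer parameters, the $y_t$ are real parameters, and the light items form one group.

Apply Lemma 3 with $m=4k+1$. Tests with $\theta_t=0$ hold exactly, and the others are violated by at most $9\epsilon\theta_t$. Under the output, every light set with $\sigma v\ge t+13\epsilon$ therefore has $\sigma w\ge y_t$.

Now let $\sigma v(S)\ge\sigma+15\epsilon$. If $\sigma=1$, discard all but $3k^2$ items of each class, which preserves this inequality. If $\sigma=-1$, there is no such surplus. So the heavy part is a configuration $x$, and $t(x)$ exists. The light part has $\sigma v\ge t(x)+13\epsilon$. This also holds when $t(x)=-2$, which requires $\sigma=1$. Hence $t(x)$ is active and $\sigma w(S)\ge C_\sigma+1$, as required.

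There are $O(k\log k)$ integer parameters, $2^{O(k\log^2k)}$ configurations, and $2^{O(k\log^2k)}|I|^{O(1)}$ combinations of guesses. ∎

### Error below one item

**Theorem 2.** *For $0<\epsilon<1$, an allocation with $F(w)\le\mathrm{OPT}+\epsilon v_{\max}$ can be found in time $2^{\mathrm{poly}(1/\epsilon)}|I|^{O(1)}$. In particular, an optimal allocation can be found in time $2^{\mathrm{poly}(v_{\max})}|I|^{O(1)}$.*

The second statement follows by taking $\epsilon=1/(2v_{\max})$. The rest of this subsection proves the first.

Scale so that $v_{\max}=1$, and round values up to multiples of $\epsilon/n$. This changes every payoff by at most $\epsilon$. It also makes $F(w)$ computable in polynomial time by dynamic programming over values. So it suffices to list candidate allocations, one of which has $F\le T+O(\epsilon)$, where $T=\mathrm{OPT}$.

The first candidate comes from Proposition 1. It suffices unless
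$$U(w)\ge T+8\epsilon\quad\text{for every allocation }w,\tag{3}$$
which we now assume. Index the items by non-decreasing value. By Lemma 1, fix a non-decreasing optimal allocation $w^*$.

#### Values near a progression

Given $u,\lambda>0$, let $h_i$ be an integer nearest to $v_i/u$, with ties rounded down. Define
$$\ell_i=v_i-uh_i,\qquad \|x\|=\sum_i|\ell_i||x_i|,\qquad \Lambda_w(x)=\lambda(w\cdot x-C)+T-v\cdot x.$$
Note that $|\ell_i|\le v_i$, and that an affordable set of value at least $T$ has $\Lambda_w\le0$.

**Lemma 4.** *There is an integer $R=k^{O(1)}$, depending only on $k$, with the following property. Under (3), there are a set $G^*$, a number $\lambda>0$, and a unit $u=p/q_0\ge\epsilon^2$, with $p$ an item value and $q_0\le k$ a positive integer, such that*
$$\|x-G^*\|\le R\,(\Lambda_{w^*}(x)+2)\qquad\text{for all }x\in[0,1]^n.\tag{4}$$

*Proof.* Let $G^*$ be the greedy set of $w^*$, let $i^*$ be its break item, and put $\lambda_0=v_{i^*}/w^*_{i^*}$ and $U=U(w^*)$. Give item $i$ the *signed value* $s_i=-v_i$ if $i\in G^*$ and $s_i=v_i$ otherwise. Give it the *cost* $\rho_i=|v_i-\lambda_0w_i^*|$. With $\kappa=U-v(G^*)\in[8\epsilon,v_{i^*})$, the set $S=G^*\triangle X$ satisfies
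$$v(S)=U-\kappa+s(X),\qquad\lambda_0(w^*(S)-C)=s(X)+\rho(X)-\kappa.\tag{5}$$
By (3), no set of cost at most $3\epsilon$ has signed value in $J=[\kappa-7\epsilon,\kappa-3\epsilon]\subset(0,v_{i^*})$.

A *walk* is a sequence of sets whose consecutive signed values differ by at most $4\epsilon$. Thus no walk through sets of cost at most $3\epsilon$ crosses $J$. Call $X$ *admissible* if $\rho(X)\le1$ and $|s(X)|\le3$. We first choose $u$ so that every admissible set has $\|X\|\le R_0$, where $R_0=k^{O(1)}$.

*Small items.* Call an item *big* if $v_i>\epsilon$ and *small* otherwise. In an admissible set, the small items of each sign have total value at most $2k$. Otherwise those with the lowest $\rho_i/v_i$ would form a set of value between $1$ and $2$ and cost at most $\epsilon$. Adding them one by one to $\emptyset$ if they are positive, or to $\{i^*\}$ if they are negative, would cross $J$.

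Let $M$ be the largest number of big items in an admissible set. If $M\le k^{12}$, then $u=1$ works. Assume $M>k^{12}$, and put $r=\lfloor\epsilon^8M\rfloor\ge k^4$.

*A reservoir.* In an admissible set attaining $M$, the big items of each sign have total value at least $\epsilon M/3$. By averaging, it contains two subsets of cost at most $\epsilon$ each:

- a set $A$ of $2r$ positive big items whose values lie in an interval of length $\epsilon^5$;
- a set $Q$ of negative items with $v(Q)\ge3r$.

Let $A_0$ be the less valuable half of $A$, and let $p$ be the largest value in $A_0$. We claim the following.

> (∗) Let $Y$ be disjoint from $A$, with $|Y|\le r$ and $\rho(Y)\le\epsilon$. A walk from $A_0$ through subsets of $A\cup Y$ stays at distance less than $2$ from $s(A_0)$.

Indeed, adding a fixed subset of $Q\setminus Y$ shifts the starting value into $(-1,0]$ or into $[1,2)$, as we choose. A displacement of $2$ in either direction would then cross $J$.

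Exchanging $A_0$ for $A\setminus A_0$ one item at a time is such a walk. Hence $\sum_{i\in A}|v_i-p|<2$.

*Other big items.* By Dirichlet's approximation theorem, each big item can be assigned a reduced fraction $a/q$ with $1\le q\le k$ and $0\le a\le k^2+1$, such that $e_i=v_i-pa/q$ has $|e_i|\le\epsilon/q$. A *chunk* is a set of at most $r/(2k^2)$ big items outside $A$, of total cost at most $\epsilon$, that share their fraction, the sign of $s_i$, and the sign of $e_i$.

Starting from $A_0$, repeatedly add $q$ items of a chunk. At the same time remove $a$ items of $A_0$ if the chunk is positive, or add $a$ items of $A\setminus A_0$ if it is negative. There are enough items in $A$, and each step has size at most $\epsilon+a\epsilon^5$. The final displacement is at least $\sum|e_i|-\epsilon-2$. By (∗), every chunk has $\sum|e_i|\le5$.

*A common denominator.* Call a fraction *frequent* if some chunk with that fraction has at least $k^5$ items. Let $q_0$ be the least common multiple of the denominators of the frequent fractions, with $q_0=1$ if there are none. Suppose $q_0>k$.

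For each such denominator choose one such chunk, and take its $k$ items with the smallest $\rho_i+|e_i|$. Together they form a set $Y$ with $|Y|\le k^2$ and $\sum_Y(\rho_i+|e_i|)\le6\epsilon^3$. Ignoring the errors $e_i$, subsets of $Y$ realize every multiple of $p/q_0$ modulo $p$. By also adding or removing at most $2k^3$ items of $A$, we realize every point $s(A_0)+jp/q_0$ within distance $3$ of $s(A_0)$, with error at most $\epsilon$. Since $p/q_0<\epsilon$, these sets form a walk contradicting (∗).

So $q_0\le k$, and we take $u=p/q_0$. Given an admissible set, remove its small items, its items in $A$, and its at most $k$ items of cost above $\epsilon$. These contribute at most $5k+2$ to $\|X\|$. The rest splits greedily into $k^{O(1)}$ chunks. A chunk with a frequent fraction contributes at most $5$, and any other chunk at most $k^5$. This gives the bound $R_0$.

*Dualizing.* Let $w^*\cdot x\le C$ and $v\cdot x\ge U-1$. By the linear extension of (5), the vector $z=|x-G^*|$ has $\rho\cdot z\le1$ and $|s\cdot z|\le1$. Within the cube, these conditions define a polytope whose vertices have at most two fractional coordinates and round down to admissible sets. Hence $\|x-G^*\|\le R_0+2$.

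Any other $x$ with $w^*\cdot x\le C$ can be moved into this range by scaling toward Dantzig's solution. This gives
$$\|x-G^*\|\le(R_0+4)(U+1-v\cdot x)\qquad\text{whenever }w^*\cdot x\le C.$$
Both sides are affine on the cube. By duality, the inequality holds on the whole cube after adding $\lambda'(w^*\cdot x-C)$ inside the last bracket, for some $\lambda'\ge0$. Also add the nonnegative quantity $U-v\cdot x+\lambda_0(w^*\cdot x-C)$ there. As $U\le T+1$, we obtain (4) with $R=2(R_0+4)$ and $\lambda=(\lambda'+\lambda_0)/2$. ∎

Guess $u$, and fix the parameters
$$D=k^2,\quad R_1=228R,\quad\delta=\epsilon/R_1,\quad m=R_1^2k^5,\quad L=16D^2m,\quad\tau=\epsilon/L.$$
All $h_i$ lie in $\{0,\dots,D\}$, and all $\ell_i$ are multiples of $\epsilon/(nq_0)$.

Cap the weights of $w^*$ at $\lceil4/\lambda\rceil$. Sets without capped items still have $\Lambda_{w^*}\ge-2$, and each capped item adds at least $3$. So (4) remains true, and no new set of value at least $T$ becomes affordable. We keep the name $w^*$ for this optimal allocation.

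#### Small weights

Suppose $\lambda\ge\delta\tau$. Then all weights are at most $K=\lceil4/(\delta\tau)\rceil=k^{O(1)}$. Guess the ratio $\gamma$ of the break item of $w^*$, among at most $nK$ options. Consider pairs $(w,G)$ in which $w\le K$ and $G$ maximizes $v(\cdot)-\gamma w(\cdot)$. These are conditions on individual items.

The *signature* of a pair records $w(N)$, $w(G)$ and $v(G)$. It also records, truncated at $3K$, how many items have each combination of weight, membership in $G$, and $\lfloor3Kkv_i\rfloor$. There are $2^{k^{O(1)}}n^{O(1)}$ signatures. Dynamic programming over the items finds one pair for each attainable signature, and we list those with $w(N)\le B$.

Let $(w,G)$ have the signature of $w^*$ and its greedy set. Both $G$ and any best response to $w$ have weight in $(C-K,C]$. By Lemma 2(b), with $h=w$ and $c=-v$, some best response differs from $G$ in at most $3K$ items. Making the matching changes to the greedy set of $w^*$ gives the same weight, and the same value up to $\epsilon$. Hence $F(w)\le T+\epsilon$.

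From now on we assume $\lambda<\delta\tau$.

#### Balancing the weights

A *block* consists of all items that share $h_i$, the sign of $\ell_i$, and, if $\ell_i\ne0$, the number $\lfloor\log_{1+\delta}(|\ell_i|/\tau)\rfloor$. Blocks are intervals of items, and there are $k^{O(1)}\log2n$ of them. Two items $i,j$ of one block satisfy $|v_i-v_j|\le\delta|\ell_i|$.

A block is *outer* if its items have $|\ell_i|\ge\tau$, and *inner* otherwise. There are $k^{O(1)}$ outer blocks. We write $S_{\rm out}$ and $S_{\rm in}$ for the two parts of a set.

Obtain $w$ from $w^*$ by spreading each block's total weight as evenly as possible, in non-decreasing order. Then $w$ is non-decreasing, its weights within a block differ by at most $1$, and all its weights are at most $5/\lambda$. Let $G$ be its greedy set. Put $t_0=\ell(G_{\rm in})$ and $\Lambda=\Lambda_w$. By (3), $v(G)\ge T-1$, so $\Lambda(G)\le1$.

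**Lemma 5.** *We have $F(w)\le T+\epsilon$. Moreover, there is a union $O$ of outer blocks such that every set $S$ satisfies*
$$\|S-G\|\le4R(\Lambda(S)+18),\tag{6}$$
$$\|S_{\rm out}-O\|+|\ell(S_{\rm in})-t_0|\le4R(\Lambda(S)+56).\tag{7}$$

*Proof.* A *prefix set* takes an initial segment of every block. Let $\bar S$ be the prefix set with the same block counts as $S$. Then
$$w^*(\bar S)\le w(\bar S)\le w(S),\qquad|v(S)-v(\bar S)|\le\delta\|S-\bar S\|.$$
In particular, (4) holds for prefix sets with $\Lambda$ in place of $\Lambda_{w^*}$.

For a set $S$ and a prefix set $P$, put $S^+=\overline{S\cup P}$ and $S^-=\overline{S\cap P}$. The sets $S^+\setminus P$ and $P\setminus S^-$ have the same block counts as $S\setminus P$ and $P\setminus S$, respectively. Therefore
$$\|S-P\|\le2\|S^+-S^-\|,\qquad\Lambda(S^+)+\Lambda(S^-)\le\Lambda(S)+\Lambda(P)+\delta\|S-P\|.$$
Apply (4) to $S^+$ and $S^-$, and absorb the term containing $\delta$. This gives
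$$\|S-P\|\le4R(\Lambda(S)+\Lambda(P)+4).\tag{8}$$

If $\Lambda(S)\le1$, then $\Lambda(\bar S)\le1+\delta\|S-\bar S\|$, so (8) yields $\|S-\bar S\|\le48R$. This has two consequences. First, if $S$ is affordable under $w$ and $v(S)\ge T$, then $\bar S$ is affordable under $w^*$. So $v(S)\le T+48R\delta\le T+\epsilon$. Second, $\|G-\bar G\|\le48R$ and $\Lambda(\bar G)\le2$. Now (8) with $P=\bar G$ proves (6).

Finally, in every outer block exchange as many items of $G$ as possible for items outside $G$. The resulting set $S$ has
$$\Lambda(S)\le1+(\lambda/\tau+\delta)\|S-G\|\le1+2\delta\|S-G\|.$$
By (6), $\|S-G\|\le152R$. Let $O$ be the union of the outer blocks in which $G$ has a majority. All items on the minority side of an outer block were exchanged, so $\|G_{\rm out}-O\|\le152R$. Together with (6), this proves (7). ∎

#### Separating two effects of the inner items

The follower uses the inner items both to reach an integer total $h(S)$ and to collect offsets $\ell(S)$. The next lemma separates the two costs, with no error in weight. It holds for arbitrary weights $w$, and all its sets and vectors are supported on the inner items.

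Let $E$ minimize $w(\cdot)-\mu h(\cdot)$ for some $\mu$. With $\min\emptyset=\infty$, define
$$\beta_E(H)=\min\{w(S):h(S)=H\}-w(E),$$
$$\varphi_E(t)=\min\{w\cdot z:\ 0\le z\le1,\ h\cdot z=h(E),\ \ell\cdot z\ge t\}.$$

**Lemma 6.** *Suppose $|H-h(E)|\le L/2$ and $\beta=\beta_E(H)<\infty$.*

*(a) Every $S$ with $h(S)=H$ has $w(S)\ge\beta+\varphi_E(\ell(S)-\epsilon)$.*

*(b) If $\varphi_E(t)<\infty$, then some $S$ has $h(S)=H$, $\ell(S)\ge t-2\epsilon$ and $w(S)\le\beta+\varphi_E(t)$.*

*Proof.* Let $\Pi$ be the convex hull of the sets with $h(S)=H$. Let $f(\theta)$ be the minimum of $(w-\theta\ell)\cdot z$ over $\Pi$. Let $g(\theta)$ be its minimum over the *slice* $\{0\le z\le1:h\cdot z=h(E)\}$. Both functions are piecewise linear, and $f(0)-g(0)=\beta$.

An optimal vertex of the slice has at most one fractional coordinate. Apply Lemma 2(b) to the set of its coordinates equal to $1$. We obtain an optimal vertex of $\Pi$ differing from it in at most $3D+L/2+1\le L$ coordinates. Hence $|f'-g'|\le L\tau=\epsilon$ wherever both derivatives exist. So $|f(\theta)-g(\theta)-\beta|\le\epsilon\theta$ for $\theta\ge0$.

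Let $\psi(t)=\min\{w\cdot z:z\in\Pi,\ \ell\cdot z\ge t\}$. By duality, $\psi(t)=\sup_{\theta\ge0}(f(\theta)+\theta t)$ and $\varphi_E(t)=\sup_{\theta\ge0}(g(\theta)+\theta t)$. Therefore
$$\beta+\varphi_E(t-\epsilon)\le\psi(t)\le\beta+\varphi_E(t+\epsilon).$$
This proves (a). For (b), $\psi(t-\epsilon)$ is attained at a vertex or on an edge of $\Pi$. The ends of an edge differ in at most $2D$ items, since otherwise Lemma 2(a) expresses its midpoint through two other vertices. The lighter end is the required set. ∎

#### The program

We now build a system for Lemma 3 that the balanced allocation $w$ satisfies when the guesses are correct. Guess $T$, $t_0$ and $O$.

*Two global tests.* For each sign of the absolute value, (7) can be written as
$$\lambda(w(S)-C)\ge v^\pm(S)-T^\pm\quad\text{for all }S,$$
with known numbers $T^\pm$ and $v_i^\pm$, where $|v^\pm_i|\le2$. For $\theta=1/\lambda$, this is the test
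$$\sum_i(\theta v_i^\pm-w_i)_+\le\theta T^\pm-C.\tag{9}$$
If $1/\lambda\ge n$, make $\theta\ge n$ a real parameter. Otherwise, by piecewise linearity, each test holds at an endpoint of $[1/(\delta\tau),n]$ or at a breakpoint $w_i/v_i^\pm$ inside it. There are $O(n^2)$ possibilities, and we guess one. In both cases, Lemma 3 violates (9) by at most $\theta$.

*Configurations.* Let $x$ specify a count $x_b$ for each outer block $b$, subject to
$$\sum_b\big|x_b-|O\cap b|\big|\cdot\min_{i\in b}|\ell_i|\le R_1.$$
Let $v(x)$ and $w(x)$ be the least value and the least weight of an outer set with these counts. Every such set has value at most $v(x)+\delta R_1=v(x)+\epsilon$. It differs from $O$ in at most $R_1/\tau$ items.

A *configuration* is now a pair $(x,H)$, where $H$ is an integer with $0\le H\le h(N_{\rm in})$ and
$$|T-v(x)-uH-t_0|\le R_1+3.$$
Its *level* $t$ is the least multiple of $\epsilon$ that is at least $T+4\epsilon-v(x)-uH$. There are at most $3R_1k$ levels. The possible $H$ lie in a known interval of length at most $3R_1k^3L$.

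*Anchors.* Sort the inner items with $h_i\ge1$ by $w_i/h_i$, breaking ties by index. Place points at spacing $L/2$ across the range of $H$, including its endpoints. For each point take the shortest initial segment $E$ whose $h$-total reaches it, and call $E$ an *anchor*.

There are at most $7R_1k^3$ anchors. Guess each $h(E)$, among at most $D$ options. Assign to each $H$ an anchor with $|H-h(E)|\le L/2$. An anchor minimizes $w(\cdot)-\mu_Eh(\cdot)$, where $\mu_E$ is the ratio of its last item, or $0$ if it is empty.

For each configuration, with level $t$ and anchor $E$, we require
$$w(x)+\beta_E(H)+y_{E,t}\ge C+1,\tag{10}$$
where $y_{E,t}$ is a real parameter. We claim that $w$ satisfies (10) with
$$y_{E,t}=\min\{\varphi_E(t),\ w(G_{\rm in})+Z/\lambda\},\qquad Z=10R_1/\tau+5L+5.$$
Assume $\beta_E(H)$ is finite. If the minimum is its first term, Lemma 6(b) gives a set of value at least $T+2\epsilon$ whose weight is at most the left side of (10). That set is unaffordable by Lemma 5. If the minimum is its second term, the weight cap gives
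$$w(G)\ge C+1-5/\lambda,\qquad w(x)\ge w(G_{\rm out})-\frac{10R_1}{\tau\lambda},\qquad\beta_E(H)\ge-5L/\lambda,$$
and (10) follows again.

We next show that $\varphi_E(t)\ge y_{E,t}$ has an approximate certificate that is cheap to guess.

**Lemma 7.** *For each anchor $E$ and level $t$, the allocation $w$ satisfies a test*
$$\sum_{i\text{ inner}}(\mu h_i+\theta\ell_i-w_i)_+\le\mu h(E)+\theta(t+2\epsilon)-y_{E,t}\tag{11}$$
*of one of three kinds:*

1. *$\theta=0$ and $\mu=\mu_E$;*
2. *$\theta\ge kn$;*
3. *$\theta\ge2mk$, and $(\theta,\mu\bmod1)$ belongs to a computable list of $k^{O(1)}\log^22n$ pairs that does not depend on $w$.*

*Proof.* Write $y=y_{E,t}$ and $d(z)=\|z-G_{\rm in}\|$. By duality, some $\theta\ge0$ satisfies
$$w\cdot z-y\ge\theta(\ell\cdot z-t)\quad\text{on the slice}.\tag{12}$$
Equivalently, $g(\theta)+\theta t\ge y$, with $g$ as in Lemma 6. For $0<\theta<1/(2D^2\tau)=8mk$, the order of the ratios $(w_i-\theta\ell_i)/h_i$ is constant. So is the sign of $w_i-\theta\ell_i$ when $h_i=0$. Thus $g$ is linear on this interval, and we may assume $\theta=0$ or $\theta\ge8mk$. If $\theta=0$, then $y\le w(E)$, which gives a test of the first kind.

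Suppose $\theta\ge8mk$. Inequality (6) extends to the cube by linearity. Apply it to the vector with outer part $G_{\rm out}$ and inner part $z$. By the definition of configurations, $|t-t_0|$ and $u|h(E)-h(G_{\rm in})|$ are $k^{O(1)}$. Since also $y\le w(G_{\rm in})+Z/\lambda$, we get on the slice
$$\lambda(w\cdot z-y)\ge\ell\cdot z-t+\frac{d(z)}{4R}-Z'.$$
Here $Z'=k^{O(1)}$ is a fixed integer, which we take larger than $|t-t_0|+1$.

Multiply this by $\epsilon\theta/Z'$ and add (12). With $\nu=\epsilon/(16RZ')$, we obtain
$$w\cdot z-y\ge\theta'\big(\ell\cdot z-t-\epsilon+2\nu d(z)\big),\qquad\theta'=\frac{\theta(1+\epsilon/Z')}{1+\epsilon\theta\lambda/Z'}.$$
Note that $\theta'\ge\frac12\min\{\theta,1/\lambda\}\ge4mk$. Round $\theta'$ down to a power $\theta''\ge2mk$ of $1+\nu$. Since $|\ell\cdot z-t-\epsilon|\le d(z)+Z'$, we still have
$$w\cdot z-y\ge\theta''\big(\ell\cdot z-t-2\epsilon+\nu d(z)\big).$$

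Round each nonzero $\ell_i$ to a signed power $\tilde\ell_i$ of $1+\nu$, downward for $i\in G$ and upward otherwise. Leave zeros unchanged. On the whole cube,
$$\ell\cdot z\le t_0+\tilde\ell\cdot(z-G_{\rm in})\le\ell\cdot z+\nu d(z).\tag{13}$$
By the right inequality, the slice satisfies
$$w\cdot z-y\ge\theta''\big(t_0+\tilde\ell\cdot(z-G_{\rm in})-t-2\epsilon\big).$$
Dualize the single equation defining the slice. An optimal multiplier has the form $\mu=(w_i-\theta''\tilde\ell_i)/h_i$ for some $i$, or is $0$ if all inner $h_i$ vanish. The left inequality of (13) then gives (11) with $\theta''$.

If $\theta''<kn$, each of $\theta''$ and $\tilde\ell_i$ has $k^{O(1)}\log2n$ options. Together with $h_i$ and $w_i\bmod h_i$, they determine $\mu\bmod1$. ∎

We guess the kind of each test (11). For the second kind, $\mu$ and $\theta\ge kn$ are real parameters. For the third kind, we guess the pair and make $\lfloor\mu\rfloor$ an integer parameter. For every anchor, we guess $\mu_E\bmod1$, whose denominator is at most $D$, and make $\lfloor\mu_E\rfloor$ an integer parameter. The total number of tests is at most $21R_1^2k^4+2\le m$.

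*Making (10) linear.* Let *class* $j$ consist of the inner items with $h_i=j$. An anchor $E$ takes the $g_j$ lightest items of each class $j\ge1$. Its *window* in that class consists of the ranks $g_j-L+1,\dots,g_j+L$ in weight order. The $g_j$ are integer parameters, separately for each anchor, with $\sum_jjg_j=h(E)$.

*Mark* every outer block and every block that meets a window. A marked block gets integer parameters $a\le a'\le a+1$ for its least and greatest weight, and we guess $a'-a$. Its number $r_b$ of items of weight $a$ is then linear in these parameters and its total weight.

The groups of Lemma 3 are the marked blocks, the maximal runs of unmarked blocks in each class $j\ge1$, and class $0$. Within a class, require that $a'$ of each marked block is at most $a$ of the next. The weights of a run must lie between those of its neighboring marked blocks. Missing bounds are $0$ and $B$.

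For each window rank, guess either that it falls outside the class, or its block and whether it has weight $a$ or $a'$. These guesses are linear constraints on the $g_j$ and $r_b$. In every integer solution, each window weight now equals a specified parameter. Require that $\mu_Ej$ is at least the weight at rank $g_j$ and at most the weight at rank $g_j+1$, where these ranks exist.

These constraints have three consequences for every integer solution.

- The $g_j$ lightest items of the classes form a set minimizing $w(\cdot)-\mu_Eh(\cdot)$. So Lemma 6 applies to that solution.
- By Lemma 2(b), $\beta_E(H)$ is attained by changing each $g_j$ by at most $L$. It is therefore a minimum of at most $(2L+1)^D$ known linear forms in the window weights. We impose (10) for each form.
- A test of the first kind has one affine summand on each group. Indeed, a run lies wholly on one side of $\mu_Ej$, a marked block permits at most two consecutive integers, and class $0$ contributes zero. So Lemma 3 preserves these tests exactly.

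Finally, $w(x)=\sum_b\big(a_bx_b+(x_b-r_b)_+\big)$. This is linear once we guess where each $r_b$ lies relative to the at most $R_1/\tau+1$ possible values of $x_b$. We add nonnegativity and require that the group totals sum to at most $B$.

*Correctness.* For the correct guesses, $w$ solves the system. Let $w'$ be the allocation returned by Lemma 3, and use primes for its quantities. Each test (11) is violated by at most $\epsilon\theta$, so $\varphi'_E(t+3\epsilon)\ge y'_{E,t}$.

Suppose $F(w')\ge T+10\epsilon$. By dropping items, we find an affordable $S$ with $T+10\epsilon\le v(S)\le T+2$. The tests (9) give
$$\|S_{\rm out}-O\|+|\ell(S_{\rm in})-t_0|\le4R\cdot57=R_1.$$
So the outer counts $x$ of $S$ and $H=h(S_{\rm in})$ form a configuration. Its level $t$ satisfies
$$\ell(S_{\rm in})\ge T+9\epsilon-v(x)-uH\ge t+4\epsilon.$$
Lemma 6(a) and (10) now give
$$w'(S)\ge w'(x)+\beta'_E(H)+y'_{E,t}\ge C+1,$$
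a contradiction.

*Running time.* There are polynomially many choices for $u$, $T$, $t_0$ and the two multipliers in (9). The remaining choices amount to $k^{O(1)}$ guesses with $k^{O(1)}\log2n$ options each. Each system has $k^{O(1)}$ integer parameters and length $2^{k^{O(1)}}|I|^{O(1)}$. This proves Theorem 2. ∎

### Computational complexity for discrete allocation

We use two standard facts. Under ETH, Max-Cut on graphs with $M$ edges has no $2^{o(M)}$ algorithm; this follows from sparsification [16] and the classical linear-size reductions. Also, every permutation of $\{0,\dots,m-1\}^d$ is a product of $2d-1$ permutations that each change only one coordinate, and these can be found in polynomial time [17].

**Theorem 3.** *Assume ETH and fix $0<\delta<1$. Consider any one of the errors $\epsilon v_{\max}$, $\epsilon\,\mathrm{OPT}$ and $\epsilon(V-\mathrm{OPT})$. No algorithm attains it in time $|I|^{O(1/\epsilon^{1-\delta})}$, and no polynomial-time algorithm attains it with $\epsilon=(\log n)^{-1-\delta}$. Both statements hold even when all numbers are polynomially bounded in $n$.*

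*Proof.* We are given a graph with $M$ edges and an integer $r\le M$. The question is whether some cut leaves at most $r$ edges uncut. Fix a large constant $d$, and let $m=\lceil(2M)^{1/d}\rceil$.

*Parity constraints.* Place the $2M$ half-edges at distinct points of $\{0,\dots,m-1\}^d$, and create two families of links. The first joins the two halves of each edge, with parity $1$ and penalty $1$. The second chains the half-edges at each vertex into a path, with parity $0$ and penalty $M+1$.

Each family, suitably oriented, extends to a permutation of the grid. Factor it into $2d$ steps that each change at most one coordinate. Replace every link by a path of $2d$ edges along its trajectory, using new internal nodes. Each edge $e$ of the path inherits the penalty $\omega_e$. The first edge inherits the parity $\pi_e$, and the others get parity $0$.

A labeling $\xi$ of the nodes *violates* $e=ab$ if $\xi_a+\xi_b\not\equiv\pi_e\pmod2$. The least total penalty of violated edges equals the least number of uncut edges. The new graph is bipartite. Half-edges and nodes at even steps are *left* nodes, and the others are *right* nodes.

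*Codes and colors.* A node at position $x$ gets the code
$$\phi=\sum_{i=1}^dx_i(3m)^{i-1}+(3m)^d\sum_{i=1}^dx_i^2.$$
If three codes sum to three times a fourth, then all four are equal. This holds because the low digits have no carries and the squared norm is strictly convex. Across an edge, the code changes by one of $O(m^2)$ amounts.

All half-edges get one color. The color of an internal node records its family, its step, and the code differences to its predecessor and successor. There are $O(m^4)$ colors, and nodes of one color have distinct codes. For an edge $ab$ with $b$ on the right, the two colors determine $\phi_a-\phi_b$. Every node colored like $b$ has a neighbor at this difference. Number the colors, and put $\chi_a=(c,c^2)$ if $a$ has color $c$.

*Item values.* We use the following digit vectors.

| Type | Size | Three counts | Left color | Right color | Code |
|---|---|---|---|---|---|
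| left node $a$ | $2$ | $2,0,0$ | $-2\chi_a$ | $0$ | $-6\phi_a$ |
| right node $b$ | $2$ | $0,2,0$ | $0$ | $-2\chi_b$ | $2\phi_b$ |
| edge $e=ab$ | $2+\pi_e$ | $0,0,1$ | $\chi_a$ | $\chi_b$ | $3\phi_a-\phi_b$ |
| $g$ | $2$ | $0,0,0$ | $0$ | $0$ | $0$ |
| $h$ | $4$ | $1,1,1$ | $0$ | $0$ | $0$ |
| target $q$ | $10$ | $2,2,2$ | $0$ | $0$ | $0$ |

Encode them as integers in mixed radix, with the size as leading digit. Each other digit has radix $100$ times a positive bound on its absolute value. Then all values lie in $(q/6,q)$, and
$$q=O(m^{d+26})=O(M^{1+26/d}).$$
Call a multiset *tight* if its value is $q$. It has at most five items, so it matches the target in every digit.

The count digits leave two possibilities. Either the multiset is $\{g,h,h\}$, or it consists of a left node $a$, a right node $b$, two edges $a'b'$ and $a''b''$, and possibly $g$.

In the second case, the color digits force $a,a',a''$ to share a color, and likewise $b,b',b''$. Both edges then have the same difference $\Delta=\phi_{a'}-\phi_{b'}$. The code digit reads
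$$3\phi_a=(\phi_b+\Delta)+\phi_{a'}+\phi_{a''}.$$
Since $\phi_b+\Delta$ is a code, we get $a=a'=a''$ and then $b=b'=b''$. So the tight multisets are exactly $\{g,h,h\}$ and, for each $e=ab$, the multiset $\{a,b,e,e\}$ with $g$ added when $\pi_e=0$.

*The game.* List the tight multiset of each edge $\omega_e+1$ times. List $\{g,h,h\}$ exactly $\omega_h+1$ times, where $\omega_h>M$ is chosen below. The items are the disjoint union of the listed multisets. Let $p$ be the length of the list, so that $V=pq$.

For $\sigma=\pm1$, put $K=7q+\sigma$ and $B=pK+\sigma r$. Choose $C$ so that $C_\sigma=\sigma K-1$ in (1). We claim that $\min\Phi<\sigma q$ exactly when some labeling has penalty at most $r$.

Write $w=7v+\sigma y$. Then $w(N)=B$ means $y(N)=p+r$. For a tight set $S$, the inequality $\sigma w(S)>C_\sigma$ means $y(S)\ge1$.

Suppose $\Phi(w)<\sigma q$. For each node and for $g$, let $\xi$ be the least $y$ among its copies. Put
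$$s_e=1-\xi_a-\xi_b-(1-\pi_e)\xi_g,\qquad s_h=1-\xi_g.$$
Any two copies of $e$ have $y$-sum at least $s_e$. Hence all $2(\omega_e+1)$ copies have sum at least $(\omega_e+1)s_e$. If $s_e$ is odd, this bound improves by $\omega_e$, because at most one copy lies below $(s_e+1)/2$. The same holds for $h$. Summing over the list gives
$$y(N)\ge p+\sum_{e:\ s_e\text{ odd}}\omega_e,$$
where the sum also ranges over $h$. As $\omega_h>r$, the number $\xi_g$ is odd. Then $s_e$ is odd exactly when $\xi$ violates $e$. So $\xi$ has penalty at most $r$.

Conversely, take a labeling $\xi$ with values in $\{0,1\}$ and penalty at most $r$. Set $y=\xi$ on copies of nodes, $y=1$ on copies of $g$, and $y=0$ on copies of $h$. Give one copy of each edge $\lfloor s_e/2\rfloor$ and the others $\lceil s_e/2\rceil$. The total is $p$ plus the penalty, and we raise one entry to make it $p+r$. Since every value exceeds $M$, all weights are nonnegative.

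Tight sets now have $y\ge1$, and every item has $y_i\ge-1$. If $\sigma=1$, a set of value above $q$ contains such a set with at most six items, whose weight is at least $7(q+1)-6=K$. If $\sigma=-1$, a set of value below $q$ has at most five items and weight at most $7(q-1)+5\le K$. Thus $\Phi(w)<\sigma q$, proving the claim.

*Consequences.* Payoffs are integers and can be evaluated by dynamic programming over values. So any of the three guarantees with $\epsilon\le1/(2q)$ decides the cut problem. We use $\sigma=1$ for the first two errors and $\sigma=-1$ for the third.

With $\omega_h=M+1$, the first hypothetical algorithm takes time $M^{O(q^{1-\delta})}$. This is $2^{o(M)}$ for large $d$. For the second, take
$$\omega_h=M+2^{\lceil(2q)^{1/(1+\delta)}\rceil}.$$
Then $(\log_2n)^{-1-\delta}\le1/(2q)$, while $|I|=2^{o(M)}$ for large $d$. Both conclusions contradict ETH. ∎

Theorem 1 runs in polynomial time for $\epsilon=(\log\log n)^2/\log n$. Together with Theorem 3, this places the best polynomial-time relative error at $(\log n)^{-1+o(1)}$ under ETH.

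## 6 Conclusions

This work shows that a leader with indivisible resources can efficiently come within any fixed fraction of one item of its optimal payoff, however many items there are and however large the budgets. Against a fractional follower, the leader can play optimally. For relative error, the dependence on $1/\epsilon$ in the exponent is nearly linear, and this is essentially best possible under ETH. For additive error, our exponent is a polynomial of high degree, so that algorithm is of theoretical interest. Whether its exponent can also be made nearly linear remains open.
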